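# One Teacher, Many Exponents: Width-Dependent Scaling Laws of Phase Retrieval under Power-Law Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In solvable models of neural scaling laws, width determines how well the target can be represented, and the exponent in training time does not depend on it. We show that this separation fails in phase retrieval with power-law Gaussian inputs. The teacher is one quadratic neuron with source exponent $\beta\in(0,1)$, and the student has $m$ quadratic neurons of alternating signs. Although one neuron suffices, each additional neuron strictly improves the exponent. After a finite warm-up with arbitrarily small weight decay, gradient flow from random initialization almost surely satisfies
$$\mathcal L(t)\asymp t^{-\chi_m},\qquad \chi_m=\frac{2m\beta}{m+1+(m-1)\beta}.$$
Without a warm-up, the same law holds on a nonempty open set of initializations, and no initialization has a better exponent. We also show that the landscape is quantized: under weight decay $\mu$, every critical point of rank $r$ has loss of order $\mu^{\chi_r}$, and all but those of maximal rank are strict saddles. The reason is that the neurons learn the same teacher at $m$ geometrically spaced spectral resolutions.

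## 1 Introduction

A scaling law states that the loss decays as a power of a resource such as training time (Kaplan et al., 2020). In linear models the origin of the exponent is understood. If the part of the target carried by eigenvalues below $\lambda$ has variance of order $\lambda^\beta$, then gradient flow has loss $t^{-\beta}$. Model size enters through separate error terms (Bordelon et al., 2024; Paquette et al., 2024).

Braun et al. (2025) carried this question to a nonlinear problem, phase retrieval with anisotropic inputs:
$$y=\langle x,w^\star\rangle^2,\qquad x\sim\mathcal N(0,Q),\qquad \lambda_i(Q)\propto i^{-a},\quad a>1 .$$
They found that a single quadratic neuron escapes quickly from its initialization and then learns the spectral tail slowly. They closed by asking whether wider networks obey similar laws.

One might expect width to be irrelevant, since the teacher is a single neuron. Isotropic theory even suggests that it is harmful, because redundant neurons turn exponential convergence into polynomial convergence (Xu and Du, 2023; Xiong et al., 2024). This leads to our question:

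> *Can neurons that are not needed to represent the target change the exponent of the scaling law?*

They can, and every neuron does. For the data and teacher of Braun et al. (2025), a network with $m$ neurons of alternating signs has exponent
$$\chi_m=\frac{a-1}{a-\frac12+\frac1{2m}} .$$
For $a=2$ these exponents are $\frac12,\frac47,\frac35,\frac8{13},\dots$, and they increase to $\frac23$.

### 1.1 Contributions

- **A scaling law for every width.** We prove matching upper and lower bounds $\mathcal L(t)\asymp t^{-\chi_m}$ for unregularized gradient flow, with no logarithmic factors (Theorem 2). They hold almost surely after a finite weight-decay warm-up, and with positive probability without one.
- **A quantized landscape.** We determine the order of the loss and of the norm at every critical point of the weight-decay objective (Theorem 1). With $p$ positive and $q$ negative neurons, the width that matters is $\min(2p,2q+1)$. In particular, positive neurons alone never improve the exponent of a single neuron.
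- **Analytical framework.** We reduce the infinite-dimensional problem to $m$ spectral resolutions. The symmetry of the learned matrix and the symmetry of the residual act on these resolutions as two reflections, which force them into a geometric progression.

### 1.2 Other related work

**Feature learning and scaling exponents.** Using dynamical mean-field theory, Bordelon et al. (2025) found that weight growth raises the exponent from $\beta$ to $2\beta/(1+\beta)$ in a two-layer linear model with $\beta<1$. Watanabe et al. (2026) proved the exponent $L\beta/(1+(L-1)\beta)$ for wide linear networks of depth $L$. These are the closest results to ours, and the link between norm growth and faster flow comes from this line of work. Their dynamics are governed by one clock, the norm of the predictor. Here there are $m$ clocks running at different polynomial speeds. The value $2\beta/(1+\beta)$ reappears as the limit of $\chi_m$, and no finite width attains it.

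**Quadratic networks.** Scaling laws for wide quadratic networks are known for isotropic inputs and high-rank teachers with power-law coefficients (Ben Arous et al., 2025; Defilippis et al., 2025). Girardin et al. (2026) study the role of width for such teachers, where it limits the number of teacher directions that can be captured. Braun et al. (2026) treat many positive neurons under a spiked covariance. Our teacher has rank one, so the effect of width is not one of expressivity.

**Approximation and low-rank optimization.** The construction in Section 3.2 is a hyperbolic cross with finitely many steps (see Dũng et al., 2018). Our saddle argument uses the principle that rank-deficient second-order critical points solve a convex problem (Burer and Monteiro, 2005; Bach et al., 2008). Avoidance of saddles follows Lee et al. (2016).

### 1.3 Notations

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\ell^2$, and set $\langle f,g\rangle_Q=\sum_i\lambda_if_ig_i$. The Hilbert–Schmidt norm is $\|\cdot\|_F$. We call $1/\lambda_i$ the *resolution* of coordinate $i$. The projections $\Pi_{\le Z}$ and $\Pi_{>Z}$ keep the coordinates of resolution at most $Z$ and above $Z$. Constants in $\lesssim$ and $\asymp$ depend only on $Q$, $w^\star$ and $m$. In arguments along a sequence they may also depend on the sequence, and $u\ll v$ means $u/v\to0$.

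## 2 Problem Setup

**Data distribution.** We work in infinite dimension, so that exponents are true asymptotics. Let $Q=\mathrm{diag}(\lambda_i)_{i\ge1}$ with $\lambda_i>0$ and $\operatorname{tr}Q=1$, and let $w^\star$ be a sequence with $\|w^\star\|_Q=1$.

**Assumption 1.** There is $\beta\in(0,1)$ such that $\|\Pi_{>Z}w^\star\|_Q^2\asymp Z^{-\beta}$ for all $Z\ge1$.

The model of Braun et al. (2025) has $\lambda_i\propto i^{-a}$ and $w_i^\star$ proportional to independent standard Gaussians $g_i$. The strong law and summation by parts give $\sum_{i\ge n}i^{-a}g_i^2\sim n^{1-a}/(a-1)$. Hence Assumption 1 holds almost surely with $\beta=1-1/a$.

**Model.** The student has neurons $W=(w_1,\dots,w_m)\in(\ell^2)^m$ and fixed output signs $S=\mathrm{diag}(I_p,-I_q)$, where $p\ge1$ and $p+q=m$. Its output bias is kept at the optimal value, so the population loss is
$$\mathcal L(W)=\frac18\min_{b\in\mathbb R}\mathbb E\Big[\Big(b+\sum_{j=1}^m S_{jj}\langle x,w_j\rangle^2-\langle x,w^\star\rangle^2\Big)^2\Big].$$

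**Optimization.** For $\mu\ge0$ let $\mathcal L_\mu=\mathcal L+\frac\mu2\|W\|_F^2$. We study $\dot W=-\nabla\mathcal L_\mu(W)$ and call the case $\mu=0$ the *plain flow*. Solutions exist for all times, since the vector field is polynomial and
$$\|W(t')-W(t)\|_F^2\le(t'-t)\,\mathcal L_\mu(W(t))\qquad(t'\ge t).\tag{2.1}$$
*Random initialization* means independent entries $W_{ij}(0)\sim\mathcal N(0,\nu_i^2)$ with $\nu_i>0$ and $\sum_i\nu_i^2<\infty$.

## 3 Loss Geometry and Summary Statistics

The proofs for this section are in Appendix A.

### 3.1 Loss and gradient

Let $M=WSW^\top$ and define the residual operator
$$Ef=\langle w^\star,f\rangle_Q\,w^\star-\sum_jS_{jj}\langle w_j,f\rangle_Q\,w_j .$$
It is self-adjoint for $\langle\cdot,\cdot\rangle_Q$, and $\|E\|_F$ refers to that inner product. The operator $G=QE=(Qw^\star)(Qw^\star)^\top-QMQ$ is symmetric on $\ell^2$. The variance formula for Gaussian quadratic forms gives
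$$\mathcal L(W)=\tfrac14\|E\|_F^2=\tfrac14\sum_{i,k}\lambda_i\lambda_k(w_i^\star w_k^\star-M_{ik})^2,\qquad \nabla\mathcal L(W)=-GWS.\tag{3.1}$$

### 3.2 Why extra neurons help

By (3.1), an error at the pair of resolutions $(Z,Z')$ is weighted by $1/(ZZ')$. To reach loss of order $X^{-\beta}$, the network must roughly fit the pairs below the hyperbola $ZZ'=X$. A single neuron can do this only by fitting the whole square $[1,X]^2$, whose far corner is expensive in norm and useless for the loss. A matrix of rank $r$ can cover the hyperbola with a staircase of $r$ steps.

**Proposition 1 (Staircase).** *Fix $r\ge1$. For every $\mu\in(0,1]$ there is a network with $r$ neurons and suitable signs such that $\mathcal L_\mu\lesssim\mu^{\chi_r}$.*

Our main results show that this construction is optimal and that training finds it. The steps will be built from the ridge approximations of the teacher,
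$$(\phi_\xi)_i=\frac{\xi\lambda_i}{1+\xi\lambda_i}\,w_i^\star\qquad(\xi>0).$$
The vector $\phi_\xi$ minimizes $\|w^\star-f\|_Q^2+\|f\|^2/\xi$ over $f\in\ell^2$.

### 3.3 Principal coordinates

Let $o_1,\dots,o_m$ be orthonormal eigenvectors of $W^\top QW$, with eigenvalues $\gamma_1\le\dots\le\gamma_m$. Put
$$v_j=Wo_j,\qquad z_j=WSo_j,\qquad V_j=Gv_j=-\nabla\mathcal L(W)\,So_j .$$
Write $w^\star=\rho+\sum_jc_jv_j$, where $\rho$ is $Q$-orthogonal to the neurons and $c_j=0$ if $\gamma_j=0$. Let $e_j=c_jw^\star-z_j$. Our summary statistics are
$$\pi_0=\|\rho\|_Q^2,\qquad \pi_j=\gamma_jc_j^2,\qquad \ell_j=\gamma_j\|e_j\|_Q^2,\qquad P_j=\langle z_j,V_j\rangle .$$
Here $\ell_j$ is the share of index $j$ in the loss, and $P_j$ is its share in the growth of the norm. Finally, set $\sigma_{jk}=o_j^\top So_k$ and $H_{jk}=\langle v_j,V_k\rangle$. Both matrices are symmetric, and $\sigma$ is orthogonal.

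**Proposition 2.** *We have $\sum_{j=0}^m\pi_j=1$, $Ev_j=\gamma_je_j$ and $V_j=\gamma_jQe_j$. Moreover,*
$$\|E\|_F^2=\pi_0+\sum_j\ell_j,\qquad \|Eg\|_Q^2=\pi_0\langle w^\star,g\rangle_Q^2+\sum_j\gamma_j\langle e_j,g\rangle_Q^2\quad\text{for all }g.\tag{3.2}$$
*If $\gamma_1>0$, then*
$$H_{jk}=\gamma_j\gamma_k(c_jc_k-\sigma_{jk}),\qquad P_j=\sum_k\sigma_{jk}H_{jk},\qquad \ell_j=\pi_0\pi_j+\sum_k\frac{H_{jk}^2}{\gamma_j\gamma_k}.\tag{3.3}$$

## 4 Main Results: A Ladder of Scaling Exponents

Throughout, Assumption 1 holds and
$$\chi_r=\frac{2r\beta}{r+1+(r-1)\beta},\qquad m_\star=\min(2p,2q+1).$$
The exponents increase strictly from $\chi_0=0$ and $\chi_1=\beta$ towards $2\beta/(1+\beta)$.

### 4.1 The quantized landscape

**Theorem 1 (Landscape).** *There is $\mu_0>0$ such that the following holds for $0<\mu\le\mu_0$.*

*(i) The ranks of the critical points of $\mathcal L_\mu$ are exactly $0,1,\dots,m_\star$.*

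*(ii) Every critical point $W$ of rank $r\ge1$ satisfies*
$$\mathcal L(W)\asymp\mu\|W\|_F^2\asymp\mu^{\chi_r}.$$
*Its neurons have the same span as $\phi_{\xi_1},\dots,\phi_{\xi_r}$, where $\xi_j\asymp\mathcal L(W)^{-j/(r\beta)}$.*

*(iii) Every critical point of rank below $m_\star$ is a strict saddle, meaning that its Hessian has a negative eigenvalue.*

*(iv) From random initialization, the gradient flow of $\mathcal L_\mu$ converges almost surely to a critical point of rank $m_\star$.*

In particular, every local minimum is optimal up to a constant factor. The theorem also limits the speed of the plain flow.

**Corollary 1 (Speed limit).** *Let $\chi=\chi_{m_\star}$. For $R\ge1$,*
$$\inf\{\mathcal L(W):\|W\|_F^2\le R\}\asymp R^{-\chi/(1-\chi)}.\tag{4.1}$$
*There is $c>0$ such that every trajectory of the plain flow has $\limsup_{t\to\infty}t^{\chi}\mathcal L(W(t))\ge c$.*

### 4.2 The scaling law of gradient flow

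We have $m_\star=m$ exactly when $p-q\in\{0,1\}$, which corresponds to alternating signs. In this case the speed limit is attained.

**Theorem 2 (Scaling law).** *Let $p-q\in\{0,1\}$.*

*(i) There is $\mu_1>0$ with the following property. Fix $\mu\in(0,\mu_1]$ and run the gradient flow of $\mathcal L_\mu$ from random initialization. Almost surely there is $\tau_0<\infty$ such that, if weight decay is switched off at any time $\tau\ge\tau_0$, then for all $t\ge0$*
$$\mathcal L(W(\tau+t))\asymp(t+1/\mu)^{-\chi_m},\qquad \|W(\tau+t)\|_F^2\asymp(t+1/\mu)^{1-\chi_m}.$$
*The constants do not depend on $\mu$, $\tau$ or the initialization.*

*(ii) The set of initializations from which the plain flow has $\mathcal L(W(t))=O(t^{-\chi_m})$ is open and nonempty, so it has positive probability. From each of them, $t^{\chi_m}\mathcal L(W(t))$ is also bounded away from zero for $t\ge1$.*

**Remark 1.** By Corollary 1, no trajectory of a network with fewer than $m$ neurons achieves $O(t^{-\chi_m})$, whatever its signs and initialization.

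**Remark 2.** The teacher is positive semidefinite, but negative neurons are essential. A staircase with two or more steps is an indefinite matrix. If $q=0$, then $m_\star=1$ at every width.

## 5 Proof Outline

Let $F$ be the order of $\mathcal L_\mu$, where $\mu$ is the weight decay or, for the plain flow, the inverse of the training time. Define
$$R=F/\mu,\qquad X=F^{-1/\beta},\qquad h=R^{2/(1-\beta)}/X,\qquad \xi_j=\gamma_j/\mu .\tag{5.1}$$
We think of $\xi_j$ as the resolution reached by $z_j$. The loss budget $F$ forces the network to fit the region $ZZ'\le X$. The norm budget $R$ prevents it from fitting beyond $ZZ'=hX$. The relation $F\asymp\mu^{\chi_r}$ is equivalent to $X\asymp h^r$.

### 5.1 Lower bound

Consecutive resolutions below $X$ differ by a factor $O(h)$, and the last one must reach $X$. Hence $X\lesssim h^m$ (Appendix A).

### 5.2 Critical points

Consider an index $j$ that carries a constant fraction of the loss. The two sums in (3.3) give it an *outer partner* with $\xi_j\xi_k\asymp hX$ and, unless $\xi_j\asymp X$, an *inner partner* with $\xi_j\xi_k\asymp X$. Composing the two reflections multiplies a resolution by $h$, so these resolutions form a progression $h,h^2,\dots,X$. A test-vector argument then excludes additional neurons of small energy (Appendix B).

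### 5.3 The plain flow

Without weight decay, the network can retain norm that it no longer uses, and the reflections need not hold at any single time. We argue by contradiction at the first time when $t^{\chi_m}\mathcal L_{1/t}$ is very large. Any norm present at a given resolution must have been created there earlier, and at such a time the outer reflection holds. An induction along the chain $m,1,m-1,2,\dots$ combines the information from these different times (Appendix C).

## 6 Discussion

**Summary.** In anisotropic phase retrieval the scaling exponent is not determined by the data, the target and the depth. It also depends on the number of neurons and on their signs, through an explicit discrete ladder.

**Limitations.** With no weight decay at all we prove the optimal law with positive probability, not with probability one. We do not bound the length of the warm-up. The results concern the population loss in infinite dimension with an optimal output bias. Finally, time means flow time. By Lemma 1 below, $\gamma_m$ grows like $t^{\chi_m/\beta-1}$ along the trajectories of Theorem 2. Since $\gamma_m$ drives the curvature, we claim no gain in the number of gradient descent steps.

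**Future directions.** We conjecture that the open set in Theorem 2(ii) has full measure. It would also be interesting to find the ladder for teachers of higher rank and for activations of higher degree.

## Appendix

Appendix A proves the results of Section 3 and an a priori bound. Appendix B proves Theorem 1 and Corollary 1. Appendix C proves Theorem 2.

## A Proofs of Section 3 and an A Priori Bound

### A.1 Spectral estimates

Summing Assumption 1 over dyadic bands gives, for all $Z>0$,
$$\|\Pi_{>Z}w^\star\|_Q^2\lesssim Z^{-\beta},\qquad \|\Pi_{\le Z}w^\star\|^2\lesssim Z^{1-\beta}.\tag{A.1}$$
Assumption 1 also gives a constant $A_\star$ with the following *band property*: for $Z\ge1$, the part of $w^\star$ with resolution in $(Z,A_\star Z]$ has squared $Q$-norm $\asymp Z^{-\beta}$. In particular $w^\star\notin\ell^2$.

Write $\bar\xi=\max(1,\xi)$. Using (A.1) for the upper bounds and the band property for the lower bounds,
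$$\|w^\star-\phi_\xi\|_Q^2\asymp\bar\xi^{-\beta},\qquad \|\phi_\xi\|^2\asymp\xi^2\,\bar\xi^{-1-\beta}.\tag{A.2}$$
By the minimizing property of $\phi_\xi$, for all $c\in\mathbb R$ and $f\in\ell^2$,
$$\|cw^\star-f\|_Q^2+\|f\|^2/\xi\gtrsim c^2\,\bar\xi^{-\beta}.\tag{A.3}$$

### A.2 Proof of Proposition 1

Let $h\ge1$. Cut $w^\star$ at the resolutions $h,\dots,h^r$ into consecutive pieces $\psi_1,\dots,\psi_{r+1}$, and set
$$M=\sum_{j+k\le r+1}\psi_j\psi_k^\top .$$
This operator has rank at most $r$. By (3.1) and (A.1), its loss is
$$\tfrac14\sum_{j+k\ge r+2}\|\psi_j\|_Q^2\|\psi_k\|_Q^2\lesssim h^{-r\beta},$$
and its nuclear norm is $\lesssim h^{(r+1)(1-\beta)/2}$. Diagonalizing $M$ gives a network whose squared norm equals this nuclear norm. Choose $h$ so that $h^{-r\beta}=\mu h^{(r+1)(1-\beta)/2}$. Both sides then equal $\mu^{\chi_r}$. ∎

### A.3 Proof of Proposition 2

The $v_j$ are $Q$-orthogonal with $\|v_j\|_Q^2=\gamma_j$, so $\sum_{j=0}^m\pi_j=\|w^\star\|_Q^2=1$. Since $M=\sum_jz_jv_j^\top$, we have $Ev_j=\gamma_je_j$. For $f$ that is $Q$-orthogonal to the neurons, $Ef=\langle\rho,f\rangle_Q\,w^\star$.

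Expand in a $Q$-orthonormal basis that contains $\rho/\|\rho\|_Q$ and the vectors $v_j/\sqrt{\gamma_j}$ with $\gamma_j>0$. As $E$ is self-adjoint, this gives (3.2).

Next, $z_j=\sum_k\sigma_{jk}v_k$, and therefore
$$e_j=c_j\rho+\sum_k(c_jc_k-\sigma_{jk})v_k .$$
Substituting these two expansions into the definitions of $H_{jk}$, $P_j$ and $\ell_j$ gives (3.3). ∎

### A.4 Resolutions have no large gaps

Given $\mu\in(0,1]$ and $F>0$, we use the notation (5.1) and set $\bar\xi_0=1$. With $\kappa_r=\frac{2r}{1-\beta}+\frac{r+1}\beta$, direct substitution gives
$$h^r/X=(F/\mu^{\chi_r})^{\kappa_r},\qquad \mu^2Xh^{1-\beta}=F.\tag{A.4}$$
When $\xi_j>0$, define the *amplitude* $\alpha_j=\pi_j(X/\xi_j)^\beta$. Then $c_j^2=\alpha_jR\,\xi_j^{\beta-1}$, and
$$(c_jc_k)^2=\alpha_j\alpha_k\Big(\frac{hX}{\xi_j\xi_k}\Big)^{1-\beta},\qquad \frac{\pi_j\pi_k}F=\alpha_j\alpha_k\Big(\frac{\xi_j\xi_k}X\Big)^{\beta},\qquad \frac{\gamma_j\gamma_k}F=\frac{\xi_j\xi_k}{Xh^{1-\beta}}.\tag{A.5}$$

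**Lemma 1.** *There is $c_0>0$ with the following property. If $\|E\|_F^2+\mu\|W\|_F^2\le F$ and $X\ge1/c_0$, then:*

*(a) $\pi_j\lesssim(\bar\xi_j/X)^\beta$ for $0\le j\le m$;*

*(b) $\bar\xi_m>c_0X$;*

*(c) $\bar\xi_{j+1}\lesssim h\,\bar\xi_j$ whenever $\bar\xi_j\le c_0X$.*

*Consequently $\|E\|_F^2+\mu\|W\|_F^2\gtrsim\mu^{\chi_m}$ for every $W$ and every $\mu\in(0,1]$.*

*Proof.* Apply (A.3) with $(c,f,\xi)=(c_j,z_j,\xi_j)$ and multiply by $\gamma_j$. This gives $\pi_j\bar\xi_j^{-\beta}\lesssim\ell_j+\mu\|z_j\|^2\le F$. Also $\pi_0\le F$, so (a) holds. Since the $\pi_j$ sum to one, (b) follows for small $c_0$.

Taking $\xi$ to be a small multiple of $\varepsilon^{-1/\beta}$ in (A.3) shows that, for small $\varepsilon$,
$$\|w^\star-f\|_Q^2\le\varepsilon\quad\Longrightarrow\quad\|f\|^2\gtrsim\varepsilon^{1-1/\beta}.$$
Suppose that $\bar\xi_j\le c_0X$ and $\xi_{j+1}\ge1$, and take $f=\sum_{l>j}c_lv_l$. By (a),
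$$\|w^\star-f\|_Q^2=\sum_{l\le j}\pi_l\lesssim(\bar\xi_j/X)^\beta,\qquad \|f\|^2\le R\sum_{l>j}c_l^2\lesssim R^2\xi_{j+1}^{\beta-1}=(hX/\xi_{j+1})^{1-\beta}.$$
Hence $\xi_{j+1}\lesssim h\bar\xi_j$. Applied to the last $j$ with $\bar\xi_j\le c_0X$, this shows $h\gtrsim1$. So (c) also holds when $\xi_{j+1}<1$.

Iterating (c) from $\bar\xi_0=1$ gives $X\lesssim h^m$, which by (A.4) means $F\gtrsim\mu^{\chi_m}$. If $X<1/c_0$, then $F\gtrsim1$ and the last claim is trivial. ∎

## B Analysis of the Landscape

Let $W=(W_+,W_-)$ be a critical point of $\mathcal L_\mu$, split according to the signs. Criticality reads $GW_\pm=\pm\mu W_\pm$. The ranges of $W_+$ and $W_-$ are therefore orthogonal. Hence $W^\top W$ commutes with $S$, and
$$\|WSo\|=\|Wo\|\qquad\text{for all }o\in\mathbb R^m.\tag{B.1}$$

### B.1 Proof of Theorem 1(ii)

The kernel of $W$ is invariant under $S$. Restricting to its orthogonal complement, we may assume $m=r$ and $\gamma_1>0$.

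It suffices to show that every sequence of such critical points with $\mu\to0$ has a subsequence along which the estimates hold. We pass to subsequences freely, so that each ratio we consider converges in $[0,\infty]$. Put $F=\|E\|_F^2+\mu\|W\|_F^2$.

**Step 1: Explicit form.** Criticality gives $V_j=\mu z_j$, that is, $\xi_jQ(c_jw^\star-z_j)=z_j$. Thus
$$z_j=c_j\phi_{\xi_j},\qquad e_j=c_j(w^\star-\phi_{\xi_j}).$$
The $z_j$ are linearly independent, so the $\xi_j$ are distinct and the $\phi_{\xi_j}$ span the same space as the neurons. By (A.2) and (B.1),
$$\ell_j\asymp\pi_j\bar\xi_j^{-\beta},\qquad P_j=\mu\|z_j\|^2\asymp\min(1,\xi_j)\,\ell_j,\qquad |H_{jk}|\le\sqrt{P_jP_k}\le F.\tag{B.2}$$
In particular $F=\pi_0+\sum_j(\ell_j+P_j)\lesssim1$. Lemma 1 gives $F\gtrsim\mu^{\chi_r}$. Since $\chi_r<2\beta/(1+\beta)$, we get $h^{1-\beta}=F^{1+1/\beta}/\mu^2\to\infty$.

Let $J=\{j:\ell_j\asymp F\}$. For $j\notin J$, both $\ell_j$ and $P_j$ are $o(F)$. For $j\in J$, (B.2) and $\pi_j\le1$ give $\bar\xi_j\lesssim X$.

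**Step 2: A test inequality.** Let $g$ lie in the span of the neurons, and write $g=\sum_k\theta_kv_k/\sqrt{\gamma_k}$. Then $\theta_k=\langle v_k,Qg\rangle/\sqrt{\gamma_k}$, so
$$\theta_k^2\le\min\big(\|g\|_Q^2,\ R\|Qg\|^2/\gamma_k\big).\tag{B.3}$$
By criticality and (B.1), $\|QEg\|=\mu\|g\|$. Hence $\|\Pi_{\le Z}Eg\|_Q^2\le\mu^2Z\|g\|^2$.

On the other side of the cutoff, we use $Eg=\sum_k\theta_k\sqrt{\gamma_k}\,e_k$ and $\gamma_k\|\Pi_{>Z}e_k\|_Q^2\lesssim\min(\ell_k,\pi_kZ^{-\beta})$. Combining the two bounds with (3.2), for every $Z>0$,
$$\pi_0\langle w^\star,g\rangle_Q^2+\sum_j\pi_j\langle w^\star-\phi_{\xi_j},g\rangle_Q^2\ \lesssim\ \mu^2Z\|g\|^2+\sum_k\theta_k^2\,\ell_k\min(1,\bar\xi_k/Z)^\beta.\tag{B.4}$$

**Step 3: Bounded resolutions carry no loss.** Suppose $\xi_j\lesssim1$, and take $g=\phi_{\xi_j}/\xi_j$ and $Z=Xh^{(1-\beta)/2}$. Then $\|g\|_Q\le\|g\|\le1$, while $\langle w^\star,g\rangle_Q$ and $\langle w^\star-\phi_{\xi_j},g\rangle_Q$ are $\gtrsim1$. By (A.4) and Step 1, the right side of (B.4) is $o(F)$. We conclude that
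$$\xi_j\lesssim1\quad\Longrightarrow\quad\pi_0+\pi_j=o(F).\tag{B.5}$$
Therefore every $j\in J$ has $\xi_j\to\infty$, $P_j\asymp F$ and $\alpha_j\asymp1$.

The set $J$ is nonempty. Otherwise $\pi_0\sim F$, so (B.5) gives $\xi_1\to\infty$, and then $\pi_0\le\|w^\star-\phi_{\xi_1}\|_Q^2\to0$. But (3.3) gives $\sum_j\ell_j\ge\pi_0(1-\pi_0)\sim F$, a contradiction. It follows that
$$\|E\|_F^2\asymp\mu\|W\|_F^2\asymp F.\tag{B.6}$$

**Step 4: Outer partners.** Let $j\in J$. Since $\sum_k\sigma_{jk}H_{jk}=P_j\asymp F$, some $k$ has $|\sigma_{jk}|\asymp1$ and $|H_{jk}|\asymp F$. By (B.2), $k\in J$.

The formula for $\ell_j$ in (3.3) gives $\gamma_j\gamma_k\gtrsim F$. Hence $c_jc_k=\sigma_{jk}+H_{jk}/(\gamma_j\gamma_k)$ is bounded. By (A.5), this implies $\xi_j\xi_k\gtrsim hX$, and then $\gamma_j\gamma_k\gtrsim h^\beta F\gg F$. So $|c_jc_k|=|\sigma_{jk}|+o(1)\asymp1$, and (A.5) gives
$$\xi_j\xi_k\asymp hX .$$

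**Step 5: Inner partners.** Let $j\in J$. Some term in the formula for $\ell_j$ has order $F$. If it is $\pi_0\pi_j$, then $\pi_0\asymp F$ and $\pi_j\asymp1$, so $\xi_j\asymp X$.

Otherwise $H_{jk}^2\asymp F\gamma_j\gamma_k$ for some $k$, and $k\in J$ by symmetry. Since $|H_{jk}|\le F$, we have $\gamma_j\gamma_k\lesssim F$. By (3.3),
$$\sqrt{\pi_j\pi_k}=\frac{|H_{jk}|}{\sqrt{\gamma_j\gamma_k}}+O(\sqrt{\gamma_j\gamma_k}).\tag{B.7}$$
Thus $\pi_j\pi_k\lesssim F$. By (A.5), this implies $\xi_j\xi_k\lesssim X$, and then $\gamma_j\gamma_k\ll F$. Now (B.7) gives $\pi_j\pi_k\asymp F$, that is,
$$\xi_j\xi_k\asymp X .$$

**Step 6: The geometric progression.** Let $\mathcal X$ be the finite set of orders of magnitude of the $\xi_j$ with $j\in J$. If $\xi\in\mathcal X$ and $\xi\not\asymp X$, then $X/\xi\in\mathcal X$ by Step 5, and $h\xi\in\mathcal X$ by Step 4. Since $h\to\infty$, this iteration must end at $X$. Hence $\mathcal X=\{X,X/h,\dots,X/h^{N-1}\}$ for some $N\le r$.

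The map $\xi\mapsto hX/\xi$ is an order-reversing bijection of $\mathcal X$, so it sends the largest element to the smallest. Therefore
$$X\asymp h^N,\qquad\mathcal X=\{h,h^2,\dots,h^N\}.$$
An index of $J$ at resolution $X$ has no inner partner, since that partner would have bounded resolution. So $\pi_0\asymp F$.

**Step 7: There are no other neurons.** For every $l$ we have $F\asymp\pi_0\le\|w^\star-\phi_{\xi_l}\|_Q^2$, so $\xi_l\lesssim X$. By (B.5), $\xi_1\to\infty$. Apply (B.4) with $g=\phi_{\xi_1}$ and $Z=AX$:
$$F\lesssim\mu^2AX\xi_1^{1-\beta}+A^{-\beta}F+o(F).$$
For a large constant $A$, (A.4) gives $\xi_1\gtrsim h$.

Next let $j\in J$, and let $l\ne j$ satisfy $\xi_l\gtrsim\xi_j$. We claim that $\xi_l\gtrsim h\xi_j$. Take $g=\frac{\xi_l}{\xi_l-\xi_j}(\phi_{\xi_l}-\phi_{\xi_j})$, whose coordinates are
$$g_i=\frac{\xi_l\lambda_i}{(1+\xi_j\lambda_i)(1+\xi_l\lambda_i)}\,w_i^\star .$$
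In absolute value, $g$ is dominated coordinatewise by $\phi_{\xi_l}$ and by $w^\star-\phi_{\xi_j}$. Since $Q(w^\star-\phi_\xi)=\phi_\xi/\xi$, (A.2) gives
$$\|g\|^2\lesssim\xi_l^{1-\beta},\qquad\|g\|_Q^2\lesssim\xi_j^{-\beta},\qquad\|Qg\|^2\lesssim\xi_j^{-1-\beta}.$$
All terms of $\langle w^\star-\phi_{\xi_j},g\rangle_Q$ are nonnegative, and the band $(\xi_j,A_\star\xi_j]$ contributes $\gtrsim\xi_j^{-\beta}$. So the left side of (B.4) is $\gtrsim\pi_j\xi_j^{-2\beta}\asymp F\xi_j^{-\beta}$.

On the right side take $Z=AX/\xi_j$. By Step 6, each index $k$ falls into one of three cases, and we bound its term with (B.3).

- If $k\notin J$, the term is $o(F\xi_j^{-\beta})$.
- If $k\in J$ and $\xi_j\xi_k\lesssim X$, the term is $\lesssim A^{-\beta}F\xi_j^{-\beta}$.
- If $k\in J$ and $\xi_j\xi_k\gtrsim hX$, then $\theta_k^2\lesssim\xi_j^{-\beta}R/(\mu\xi_j\xi_k)\lesssim h^{-\beta}\xi_j^{-\beta}$. The term is $o(F\xi_j^{-\beta})$.

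For large $A$ we obtain $F\xi_j^{-\beta}\lesssim\mu^2(X/\xi_j)\,\xi_l^{1-\beta}$. By (A.4), this is the claim.

Every $\xi_l$ therefore lies in one of the windows $h^i\lesssim\xi\ll h^{i+1}$ with $1\le i\le N$, and by the claim each window contains exactly one. Thus $N=r$, $\xi_j\asymp h^j$ and $X\asymp h^r$. Together with (A.4) and (B.6), this proves (ii). ∎

### B.2 Proof of Theorem 1(i) and (iii)

**Step 1: Inertia.** Let $r_\pm=\operatorname{rank}W_\pm$, so that $r=r_++r_-$. The operator
$$G=(Qw^\star)(Qw^\star)^\top+QW_-W_-^\top Q-QW_+W_+^\top Q$$
has at most $r_-+1$ positive eigenvalues and at most $r_+$ negative ones. It has the eigenvalues $\pm\mu$ with multiplicity at least $r_\pm$. Hence $r_-\le r_+\le r_-+1$, and $r\le\min(2p,2q+1)=m_\star$.

**Step 2: A large eigenvalue.** Suppose that $\|G\|_{\rm op}\le\mu$. The loss is convex in $M$ with gradient $-G/2$, and $\langle G,M\rangle=\mu\|W\|_F^2$. So every network $W'$, of any width and signs, satisfies
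$$\mathcal L_\mu(W')\ge\mathcal L(W)-\tfrac12\langle G,M'-M\rangle+\tfrac\mu2\|W'\|_F^2\ge\mathcal L_\mu(W)\gtrsim\mu^{\chi_r}.$$
For small $\mu$ this contradicts Proposition 1 with $r+1$ neurons. Hence $G$ has a unit eigenvector $\eta$ with an eigenvalue $\omega$ such that $|\omega|>\mu$.

**Step 3: A free neuron of the right sign.** Let $r<m_\star$.

- If $r_+=r_-$, all negative eigenvalues equal $-\mu$, so $\omega>\mu$. Also $r<2p$ gives $r_+<p$.
- If $r_+=r_-+1$, all positive eigenvalues equal $\mu$, so $\omega<-\mu$. Also $r<2q+1$ gives $r_-<q$.

In both cases there is a unit vector $o$ with $Wo=0$ and $So=\operatorname{sign}(\omega)\,o$. Then
$$\mathcal L_\mu(W+\varepsilon\eta o^\top)=\mathcal L_\mu(W)-\tfrac12(|\omega|-\mu)\varepsilon^2+O(\varepsilon^4),$$
which proves (iii).

**Step 4: Existence.** The loss is a continuous function of $Q^{1/2}W$, and $Q^{1/2}$ is compact. So $\mathcal L_\mu$ is weakly lower semicontinuous and coercive, and it has a minimizer. By (iii) the minimizer has rank $m_\star$. For $1\le r\le m_\star$, apply this to the subnetwork with $\lceil r/2\rceil$ positive and $\lfloor r/2\rfloor$ negative neurons, and set the other neurons to zero. This gives a critical point of rank $r$. The origin has rank $0$, so (i) follows. ∎

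### B.3 Proof of Theorem 1(iv)

We use two standard results.

- *Łojasiewicz–Simon theorem* (Simon, 1983; Chill, 2003). If a real-analytic function on a Hilbert space has a Fredholm Hessian at every critical point, then every precompact forward orbit of its gradient flow converges.
- *Center-stable manifold theorem* (Shub, 1987, Theorem III.7). Let $\Psi$ be a smooth local diffeomorphism of a Hilbert space with a fixed point $\bar W$. Suppose that the spectrum of $D\Psi(\bar W)$ outside the closed unit disc consists of eigenvalues of total multiplicity $k$, with $1\le k<\infty$. Then $\bar W$ has a neighborhood such that all points whose forward orbit stays in it lie on a $C^1$ submanifold of codimension $k$.

Since $Q^{1/2}$ is compact, $\nabla\mathcal L$ maps bounded sets to precompact sets, and $\nabla^2\mathcal L_\mu$ is $\mu I$ plus a compact operator. Orbits are bounded because $\mathcal L_\mu$ decreases. They are precompact by the formula
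$$W(t)=e^{-\mu t}W(0)-\int_0^te^{-\mu(t-s)}\nabla\mathcal L(W(s))\,ds .$$
Hence every orbit converges to a critical point.

Apply the second result to the time-one map $\Psi$ at each strict saddle, and cover the strict saddles by countably many of the resulting neighborhoods. The iterates of $\Psi$ are local diffeomorphisms. So the initializations that converge to a strict saddle lie in a countable union of $C^1$ submanifolds of positive codimension.

Locally, such a submanifold lies in the zero set of a $C^1$ function that is strictly monotone in some entry $W_{ij}$. Conditioning on the other entries shows that it has probability zero. Parts (i) and (iii) now give (iv). ∎

### B.4 Proof of Corollary 1

By Theorem 1, $\min\mathcal L_\mu\ge c\mu^\chi$ for $\mu\le\mu_0$. Taking $\mu=\min(\mu_0,(c/R)^{1/(1-\chi)})$ gives the lower bound in (4.1). For large $R$, the upper bound is attained by the minimizer of $\mathcal L_\mu$ with $\mu^{\chi-1}$ a small multiple of $R$. For bounded $R$ it is trivial.

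Suppose that the plain flow has $\mathcal L(W(t))\le Kt^{-\chi}$ for large $t$. Summing the square root of (2.1) over dyadic intervals gives
$$\|W(t)\|_F^2\lesssim Kt^{1-\chi}\qquad\text{for large }t.\tag{B.8}$$
Then $ct^{-\chi}\le\mathcal L_{1/t}(W(t))\lesssim Kt^{-\chi}$, so $K\gtrsim1$. ∎

## C Analysis of the Plain Flow

Let $\chi=\chi_m$. Along the plain flow define $\mathcal F(t)=\|E(t)\|_F^2+\|W(t)\|_F^2/t$. This function is nonincreasing, since
$$\dot{\mathcal F}=-3\|\dot W\|_F^2-\|\dot W-W/t\|_F^2 .$$

**Proposition 3 (Trapping).** *For every $C_1$ there are $C_2$ and $t_1$ with the following property. If a solution of the plain flow on $[t_0,\infty)$ has $t_0\ge t_1$ and $\mathcal F(t_0)\le C_1t_0^{-\chi}$, then $\mathcal F(t)\le C_2t^{-\chi}$ for all $t\ge t_0$.*

### C.1 Proof of Proposition 3

**Step 1: Rescaling.** Suppose that the statement fails. Then for each integer $n>C_1$ there are a solution with $t_0\ge e^n$ and $\mathcal F(t_0)\le C_1t_0^{-\chi}$, and a first time $T>t_0$ at which $\mathcal F(T)=nT^{-\chi}$. Monotonicity of $\mathcal F$ gives $t_0/T\to0$ as $n\to\infty$.

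Set $\mu=1/T$ and $F=nT^{-\chi}$, and use the notation (5.1). By (A.4),
$$h^m/X=n^{\kappa_m}\to\infty,\qquad X=h^{m+o(1)}\to\infty .\tag{C.1}$$
We will reach a contradiction by proving that $X\asymp h^m$ along a subsequence.

Use the time $s=t/T$ and put $D(s)=\|\nabla\mathcal L\|_F/\sqrt{\mu F}$. For each fixed $\delta>0$, all large $n$ and all $s\in[\delta,1]$,
$$\|E\|_F^2+\mu\|W\|_F^2\le Fs^{-\chi},\qquad\|W\|_F^2\le Rs^{1-\chi},\qquad\int_\delta^1D^2\,ds\le\delta^{-\chi}.\tag{C.2}$$
The last bound is the energy identity for the flow. By Cauchy–Schwarz, $|P_j|\le FD$ and $|H_{jk}|\le FD$.

Apply Lemma 1 with $F\delta^{-\chi}$ in place of $F$, which changes $X$ and $h$ by constant factors. Since $h^{m-1}\ll X$, it gives $Xh^{j-m}\lesssim\bar\xi_j\lesssim h^j$. Hence, uniformly on $[\delta,1]$,
$$\xi_j=h^{j+o(1)},\qquad\alpha_j\lesssim1,\qquad\pi_m\to1 .\tag{C.3}$$

A *regular sequence* is a subsequence of the indices $n$, together with times $s_n\le1$, such that $\liminf s_n>0$ and $D(s_n)=O(1)$. An index $j$ is *active* along it if $\ell_j\asymp F$. It is *growing* along it if $P_j\ge cF$ for some $c>0$. We write $j'=m+1-j$.

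**Step 2: The two pairings.** We show that along every regular sequence,
$$|c_jc_{j'}|\to1,\qquad P_j=P_{j'}+o(F),\qquad\ell_j=\pi_j\pi_{m-j}+o(F).\tag{C.4}$$
We have $|H_{jk}|\lesssim F$, and $H_{jk}^2\lesssim F\gamma_j\gamma_k$ by (3.3). We combine these bounds with (A.5) and (C.3).

- If $j+k\ge m+1$, then $\gamma_j\gamma_k\gg F$. Hence $H_{jk}^2/(\gamma_j\gamma_k)=o(F)$ and $\sigma_{jk}=c_jc_k+o(1)$. If $j+k>m+1$, then also $c_jc_k\to0$.
- If $j+k\le m$, then $\gamma_j\gamma_k\ll F$. The identity (B.7) holds for any $W$ of full rank, so $H_{jk}^2/(\gamma_j\gamma_k)=\pi_j\pi_k+o(F)$. If $j+k<m$, then also $\pi_j\pi_k=o(F)$.

Every limit of $\sigma$ is thus orthogonal and vanishes for $j+k>m+1$, so it is antidiagonal. This gives $|c_jc_{j'}|\to1$ and $P_j=\sigma_{jj'}H_{jj'}+o(F)$, which prove the first two claims. The third follows from (3.3), because $\pi_0\pi_j=o(F)$ for $j<m$.

**Step 3: Localization.** We use $z_j=c_jw^\star-e_j$, $V_j=\gamma_jQe_j$, (A.1) and (C.3). For $A\ge1$ and $Z>0$, uniformly on $[\delta,1]$, they give
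$$\|\Pi_{\le\xi_j/A}z_j\|^2\lesssim c_j^2(\xi_j/A)^{1-\beta}+(\xi_j/A)\|e_j\|_Q^2\lesssim RA^{\beta-1},\qquad\|\Pi_{>Z}V_j\|^2\le\mu\ell_j\,\xi_j/Z,\tag{C.5}$$
$$\gamma_j\|\Pi_{\le\xi_j/A}e_j\|_Q^2\le FD^2/A,\qquad\gamma_j\|\Pi_{>A\xi_j}e_j\|_Q^2\lesssim\pi_j(A\xi_j)^{-\beta}+\mu\|z_j\|^2/A\lesssim FA^{-\beta}.\tag{C.6}$$

We draw two consequences along regular sequences. First, splitting $P_j=\langle z_j,V_j\rangle$ at resolution $\xi_j/A$ gives $|P_j|\lesssim FA^{(\beta-1)/2}+\sqrt{AF\ell_j}$. Hence
$$|P_j|\gtrsim F\quad\Longrightarrow\quad j\text{ is active}.\tag{C.7}$$
Second, $P_j+\ell_j=\gamma_jc_j\langle w^\star,e_j\rangle_Q$. Splitting at resolution $\xi_j$,
$$|P_j+\ell_j|\le|c_j|\,\|\Pi_{\le\xi_j}w^\star\|\,\|V_j\|+\sqrt{\pi_j\ell_j}\,\|\Pi_{>\xi_j}w^\star\|_Q\lesssim F\sqrt{\alpha_j}.\tag{C.8}$$
In particular, a growing index is active and has $\alpha_j\asymp1$.

**Step 4: An active index carries norm at its own resolution.** Let $j$ be active along a regular sequence, and let $\Pi^A$ be the projection onto the resolutions in $(\xi_j/A,A\xi_j]$. We claim that $\|\Pi^AW\|_F^2\gtrsim R$ along a subsequence, for some constant $A$.

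Otherwise $\gamma_j\|\Pi^Az_j\|_Q^2\le A\mu\|\Pi^Az_j\|^2=o(F)$ for every $A$. It follows that
$$\gamma_j\|\Pi^Ae_j\|_Q^2=\pi_j\|\Pi^Aw^\star\|_Q^2+o(F).$$
For $A\ge A_\star$, the band property gives $\pi_j\|\Pi^Aw^\star\|_Q^2\asymp\alpha_jA^\beta F$. The left side is at most $\ell_j\lesssim F$ for every $A$, so $\alpha_j\to0$. Then the left side is $o(F)$ for every $A$, and (C.6) gives $\ell_j=o(F)$. This contradicts activity.

**Step 5: Going back in time.** We prove the following statement.

> (∗) If $j$ is active along a regular sequence $(s_n)$, then along a subsequence there is a regular sequence $(s_n')$ on which $j$ is growing and $\xi_j(s_n')\asymp\xi_j(s_n)$.

Let $\xi=\xi_j(s_n)$. For a large constant $\Lambda$ define
$$\varphi(\lambda)=\big(1-|\log(\lambda\xi)|/\Lambda\big)_+,\qquad\Phi(s)=\|\varphi(Q)^{1/2}W\|_F^2/R .$$
By Step 4 there is $c>0$ such that, along a subsequence, $\Phi(s_n)\ge c$ for every large $\Lambda$. Fix $\delta$ with $\delta^{1-\chi}\le c/2$. By (C.2), $\delta<s_n$ and $\Phi(\delta)\le c/2$.

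Since the vectors $So_k$ form an orthonormal basis,
$$\Phi'(s)=\frac2F\sum_k\langle\varphi(Q)z_k,V_k\rangle .$$
In the $k$-th term we replace $\varphi(Q)$ by the scalar $\varphi(1/\xi_k)$. On resolutions within a factor $\Lambda$ of $\xi_k$, the two differ by at most $(\log\Lambda)/\Lambda$. The other resolutions are controlled by (C.5). By (C.3), $\varphi(1/\xi_k)=0$ for $k\ne j$ and large $n$. Hence, on $[\delta,1]$,
$$\Phi'(s)\le2\varphi\big(1/\xi_j(s)\big)\frac{P_j(s)}F+C_\delta\Big(\frac{\log\Lambda}\Lambda+\Lambda^{(\beta-1)/2}\Big)\big(1+D(s)\big).$$
By (C.2), we can fix $\Lambda$ so that the second term integrates to at most $c/4$. The first term then integrates to at least $c/4$ over $[\delta,s_n]$.

Since $|P_j|\le FD$, the times with $D>K$ contribute at most $2\delta^{-\chi}/K$ to this integral. This is below $c/8$ for a large constant $K$. So some $s_n'\in[\delta,s_n]$ has $D\le K$ and $\varphi(1/\xi_j)P_j\ge cF/16$. At that time $j$ is growing and $\xi_j$ is within a factor $e^\Lambda$ of $\xi$. This proves (∗).

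**Step 6: Every index is active along some regular sequence.** Since $\mathcal F(T)=F$, one of two cases occurs along a subsequence.

- Suppose $\|W\|_F^2\ge R/2$ at $s=1$. The argument of Step 5 with $\varphi\equiv1$, for which $\Phi'=2\sum_kP_k/F$ exactly, produces a growing index.
- Suppose $\|E\|_F^2\ge F/2$ at $s=1$. The same then holds at all earlier times, and (C.2) provides a regular sequence in $[1/2,1]$. Since $\ell_m\ge\pi_m\pi_0$ and $\pi_m\to1$, (3.2) shows that some index is active along a subsequence.

If $j$ is active along some regular sequence, then $j'$ is active along another, by (∗), (C.4) and (C.7). If $j<m$, then $m-j$ is active as well, by (C.4). These two moves connect the whole chain
$$m,\ 1,\ m-1,\ 2,\ \dots,\ \lceil m/2\rceil .$$

**Step 7: Induction along the chain.** Put $\xi_j^\circ=h^j$ for $j\le m/2$ and $\xi_j^\circ=X/h^{m-j}$ for $j>m/2$. We prove the following claim for each $j$, in the order of the chain.

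> $\mathcal C(j)$: along every regular sequence on which $j$ is active, $\xi_j\asymp\xi_j^\circ$ and $\alpha_j\asymp1$.

It suffices to obtain these relations along a further subsequence of any given subsequence. Let $k$ be the current index. Suppose that it is active along $(s_n)$, and let $(s_n')$ be given by (∗). At $s_n'$ the index $k$ is active and $\alpha_k\asymp1$.

*Case $k>m/2$.* We first show that, whenever $k$ is active,
$$\alpha_k\asymp(\xi_k^\circ/\xi_k)^\beta.\tag{C.9}$$
For $k=m$ this is the relation $\pi_m\to1$. For $k<m$, the predecessor in the chain is $j=m-k$. By (C.4), $j$ is active along the same sequence and $\pi_j\pi_k\asymp F$. Then $\mathcal C(j)$ and (A.5) give (C.9).

At $s_n'$, (C.9) yields $\xi_k\asymp\xi_k^\circ$. By (∗) the same holds at $s_n$, where (C.9) then gives $\alpha_k\asymp1$.

*Case $k\le m/2$.* The predecessor is $j=k'$. Whenever $j$ is active, the relation $|c_jc_k|\to1$, together with $\mathcal C(j)$ and (A.5), gives
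$$\alpha_k\asymp(\xi_k/\xi_k^\circ)^{1-\beta}.\tag{C.10}$$
At $s_n'$ we have $P_j=P_k+o(F)\gtrsim F$, so $j$ is active there. Then (C.10) yields $\xi_k\asymp\xi_k^\circ$ at $s_n'$, and by (∗) also at $s_n$.

Suppose that $\alpha_k(s_n)\to0$ along a subsequence. By (C.4) and (C.8), $P_j=-\ell_k+o(F)$ at $s_n$. So $j$ is active at $s_n$ by (C.7), and (C.10) gives $\alpha_k(s_n)\asymp1$, a contradiction. This proves $\mathcal C(k)$.

**Step 8: Closing the chain.** Let $j=\lceil m/2\rceil$. By Step 6 it is active along some regular sequence, and there $\xi_j\asymp\xi_j^\circ$ and $\alpha_j\asymp1$.

- If $m$ is odd, then $j'=j$, so $c_j^2\to1$. By (A.5), $X^2/h^{m-1}=(\xi_j^\circ)^2\asymp hX$.
- If $m$ is even, then $m-j=j$, so $\pi_j^2\asymp F$. By (A.5), $h^m=(\xi_j^\circ)^2\asymp X$.

In both cases $X\asymp h^m$ along a subsequence, which contradicts (C.1). ∎

### C.2 Proof of Theorem 2

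Here $m_\star=m$. Suppose that $\mathcal F(t)\le C_2t^{-\chi}$. Then $\mathcal L\lesssim t^{-\chi}$ and $\|W\|_F^2\lesssim t^{1-\chi}$. By (4.1), once $t$ exceeds a constant, each of these upper bounds implies the matching lower bound for the other quantity. It therefore suffices to bound $\mathcal F$.

**Part (i).** By Theorem 1, the flow of $\mathcal L_\mu$ converges almost surely to a critical point with $\|E\|_F^2+\mu\|W\|_F^2<C_1\mu^\chi$, where $C_1$ does not depend on $\mu$ or on the initialization. The same inequality holds at all times $\tau$ after some finite $\tau_0$.

Take $C_2$ and $t_1$ from Proposition 3, and let $\mu_1\le\min(\mu_0,1/t_1)$ be small. The plain flow is autonomous, so we may start it from $W(\tau)$ at the clock time $t_0=1/\mu$. Proposition 3 then gives $\mathcal F(t_0+t)\le C_2(t+1/\mu)^{-\chi}$ for all $t\ge0$.

**Part (ii).** The set is nonempty by part (i). Let $W(0)$ belong to it. By (B.8) there is $C_1$ such that $\mathcal F(t)<C_1t^{-\chi}$ for all large $t$. Fix such a time $t_0\ge t_1(C_1)$. By continuous dependence on the initial condition, the strict inequality at $t_0$ persists for all initializations near $W(0)$. Proposition 3 applies to each of them, so the set is open. It has positive probability because the law of the initialization has full support. ∎
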